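# Chunked Network Coding Without Feedback Attains the Optimal Delay Exponent for In-Order Broadcast over Worst-Case Oblivious Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station broadcasts a file of $F$ packets to $N$ receivers, each of which must deliver it in order from a buffer of $K$ packets. Every channel is ON in at least a fraction $p\in(0,1)$ of the slots before the deadline. The channels are otherwise arbitrary, but oblivious: they do not depend on the file or on the random choices of the scheme.

Let $b=F/K$. Suppose that the buffer holds at least $\log_2F$ bits and that $b^3\le N\le b^{O(1)}$. We prove that the shortest deadline that can be guaranteed is $Kb^{\alpha+o(1)}$, where $\alpha$ is a universal constant, independent of $p$, with $1<\alpha<2$. Chunked random linear network coding attains this exponent with a randomized batch schedule and no feedback. No code attains a smaller one, even if it is nonlinear and the base station knows all future channel states. The numerical value of $\alpha$ is not determined.

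## I. Introduction

A receiver that plays a video or executes a stream of instructions consumes its data in order and can set little of it aside. Chunked random linear network coding (RLNC) is a standard way to serve many such receivers. The file is cut into $b$ batches of $K$ packets, each transmission is a random combination of one batch, and a receiver works on one batch at a time. The designer chooses the coding window $K$ and a policy that selects the batch in each slot.

Skevakis, Lambadaris and Halabian [1] study both choices for channels that are independent from slot to slot. They argue that the completion time is minimized by the *Least Received* (LR) policy, which serves the earliest batch wanted by a connected receiver. They also estimate the smallest window that meets a delay constraint. They leave open the design of a policy that receives no feedback until the whole file has arrived.

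A base station without feedback cannot learn its channels. We therefore ask it to serve every receiver that is connected in a constant fraction of the slots, wherever the outages fall. With unlimited buffers, an erasure code does this in $O(Kb)$ slots. With buffers of $K$ packets, sending a uniformly random batch in every slot takes about $Kb^2$ slots. We show that the optimal exponent of $b$ lies strictly between these two. For many receivers, neither feedback nor a different code changes it.

### A. Contributions and Related Work

For oblivious channels that are ON at least a fixed fraction $p\in(0,1)$ of the time, we prove the following.

1. Batch scheduling without feedback has a delay exponent $\alpha$, which is the same for every $p$.
2. $\alpha<2$. A recursive schedule beats uniform batch selection by a power of $b$.
3. $\alpha>1$. A polynomial loss is unavoidable, however close $p$ is to one.
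4. With at least $b^3$ receivers and buffers of at least $\log_2F$ bits, no code has a smaller exponent, even with advance knowledge of the channels.

Earlier work falls into two groups. The first assumes a statistical model of the channel. Besides [1] and its predecessor [2], it includes Swapna, Eryilmaz and Shroff [3] and Yang and Shroff [4]. They identify $\log N$ as the critical scale of the coding window for memoryless and Markov erasures. Uniformly random batch selection goes back to Maymounkov, Harvey and Lun [5].

The second group studies decoding in small space under worst-case noise, following Gupta and Zhang [6]. The closest result is that of Gupta, Guruswami and Singhal [7]. They show that in-order decoding of $n$ bits in space $s\ge\log n$, with failure probability at most $1/(2n^2)$, needs codewords of length $\Omega(n^2/s)$. They also show that this is nearly tight. Their encoder is deterministic, and their adversary corrupts a codeword that it knows. For randomized encoders and oblivious erasures, our results show that the quadratic barrier falls but a polynomial one remains.

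We borrow three ideas. From [7] we take the compression argument that a short stretch of a codeword can help to decode only a few parts of the message. Choosing a random scale at which a sequence looks homogeneous appears in Drucker [8] and in Feige, Koren and Tennenholtz [9]. Our hard channel is a variant of fractal percolation, in which Chayes [10] showed that directed crossings are absent. The proofs use only standard probability and the minimax theorem.

Section II states the model and the theorem, and Section III proves it. Section IV draws the consequences for the coding window and for LR. Section V concludes. Three lemmas are proved in the appendices.

## II. Problem Statement - Main Results

### A. System Model

Write $[n]=\{1,\dots,n\}$.

*Base Station:* The file consists of $F=bK$ packets of $\ell$ bits each and is uniformly distributed. One packet of $\ell$ bits is sent in each of $T$ slots. All parties can read a random string $\omega$ that is independent of the file.

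*Channel:* Receiver $i$ has a *pattern* $S_i\subseteq[T]$ and hears exactly the packets sent in those slots. The *density* of the pattern is $|S_i|/T$. The patterns are fixed, or are random and independent of the file and of $\omega$.

*Receivers:* A receiver has a buffer of $K\ell$ bits and an append-only output. It succeeds if its output equals the file at the end of slot $T$.

*Blind Policy:* A blind policy is a probability distribution on words $\sigma\in[b]^T$, chosen without knowledge of the patterns. In slot $t$ the base station sends a uniformly random $GF(2)$ combination of the packets of batch $\sigma_t$. A receiver keeps only the innovative packets of its first undecoded batch, and outputs that batch once it has $K$ of them. Each packet of that batch is innovative with probability at least $1/2$. Batch numbers and coefficients are read from $\omega$. As in [1], this control information is not charged.

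*General Scheme:* The transmitted packets are arbitrary functions of the file, of $\omega$ and of all the patterns. In each of its ON slots, a receiver rewrites its buffer and appends any number of packets to its output. Its action may depend arbitrarily on the packet heard, its buffer, its earlier output, its index, the slot number, $\omega$ and all the patterns.

General schemes include blind policies, LR, sliding-window codes, nonlinear codes and every use of feedback.

### B. Problem Statement

Fix $p\in(0,1)$. Let $T^*$ be the least $T$ for which some general scheme has the following guarantee. For every choice of $N$ patterns of density at least $p$, all receivers succeed with probability at least $1/2$. We want to know how $T^*$ grows and how close a blind policy can come to it.

### C. Main Result

**Theorem II.1.** *There is a constant $\alpha$ with $1<\alpha<2$ and the following property. For every $p\in(0,1)$ and $\delta\in(0,1)$ there is $b_0$ such that both statements below hold for all $b\ge b_0$ and all $K,\ell\ge1$.*

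*(a) Let $0<\gamma\le1/2$ and*
$$T\ge b^{\alpha+\delta}\,\bigl(K+\ln(1/\gamma)\bigr)\ln(1/\gamma).$$
*Then there is a blind policy under which each receiver whose pattern has density at least $p$ succeeds with probability at least $1-\gamma$.*

*(b) Let $K\ell\ge\log_2F$ and $T\le Kb^{\alpha-\delta}$. Then there is a distribution $\nu$ on patterns of density at least $p$ such that, if $N\ge b^3$ receivers draw their patterns independently from $\nu$, every general scheme serves all of them with probability at most $2/b$.*

## III. Proof of Theorem II.1

### A. Notation - Definitions

- An *$(n,L,c)$-plan* is a random sequence $A_1,\dots,A_n$ of subsets of $[c]$, each of size at most $L$. The elements of $[c]$ are *labels*, and $L$ is the *load*.
- A set $S\subseteq[n]$ *crosses* an interval $J$ of labels if there are slots $t_j\in S$, for $j\in J$, strictly increasing in $j$ and with $j\in A_{t_j}$. The set *follows* the plan if it crosses $[c]$.
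- A plan is *$p$-reliable* if every fixed set of density at least $p$ follows it with probability at least $1/2$.
- A plan of load one is a *word*. Its empty slots may be filled arbitrarily.
- $B_p(n)$ is the largest $c$ for which a $p$-reliable $(n,1,c)$-plan exists. It satisfies $1\le B_p(n)\le n$ and is nondecreasing in $p$.

Deleting the largest labels never harms a plan. To *superpose* plans is to take their unions slot by slot. Loads add, and a set that follows one of the plans follows the superposition.

Consider a word whose letters are independent and uniform in $[c]$. Each slot of $S$ carries the next label needed with probability $1/c$. The Chernoff bound therefore gives
$$|S|\ge2c^2\quad\Longrightarrow\quad \Pr(S\text{ does not follow the word})\le e^{-c/4}.\tag{1}$$

The next lemma exchanges load for time. It is proved in Appendix A.

**Lemma 1.** *Let $0<q<p<1$ and $0<\gamma\le1/2$. Suppose that a $q$-reliable $(n,L,b)$-plan exists and that*
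$$T\ge \frac{640}{p-q}\,nL\,\bigl(K+\ln(b/\gamma)\bigr)\ln(1/\gamma).$$
*Then some blind policy serves each pattern of density at least $p$ with probability at least $1-\gamma$. In particular, $B_p(T)\ge b$ whenever the inequality holds with $K=1$ and $\gamma=1/2$.*

### B. Roadmap of the Proof

Step 1 builds long words from short ones. Naive composition lowers the tolerated fraction of outages at every level. We avoid this by letting the number of labels in a block depend on its density, so that dense blocks compensate for sparse ones.

Step 2 deduces that $B_p(T)=T^{\theta+o(1)}$ for a single constant $\theta$, and we set $\alpha=1/\theta$. Step 3 finds a word that beats (1) by a slowly growing factor, which Step 1 turns into $\theta>1/2$. Step 4 uses outages at all time scales to show that $\theta<1$. Step 5 extracts a plan of polylogarithmic load from any successful general scheme, which gives part (b).

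### C. Theorem II.1 - Details of the Proof

#### 1) Composition of words

**Lemma 2.** *Let $r\ge2$ be an integer, let $0<\kappa\le1/2$, and let $0=p_0<p_1<\dots<p_s<p_{s+1}=1$. Put $\beta_0=1$ and $\beta_h=B_{(1-\kappa)p_h}(r)$ for $1\le h\le s$. Put*
$$G=\prod_{h=0}^s\beta_h^{\,p_{h+1}-p_h},\qquad Q=(s+1)\lceil3\ln(4/\kappa)\rceil .$$
*Then, for every $p\in(0,1)$,*
$$\liminf_{T\to\infty}\frac{\ln B_p(T)}{\ln T}\ge\frac{\ln(G/2)}{\ln(rQ)}.$$

*Proof.* We may assume that $R=G/2>1$. Let $y_h=\ln(G/\beta_h)$, so that $\sum_h(p_{h+1}-p_h)y_h=0$. Choose $M>\max_h|y_h|$ so large that
$$(1+y_h/M)^M\ge e^{y_h}/2=R/\beta_h\quad\text{for all }h.\tag{2}$$

**Claim.** For every $k\ge0$ and $d\in(0,1]$, there is an $(r^k,Q^k,\lceil R^kd^M\rceil)$-plan that each set of density at least $d$ follows with probability at least $1-\kappa/4$.

For $k=0$, take $A_1=\{1\}$. For $k\ge1$, divide the slots into $r$ equal blocks and put $d_h=d(1+y_h/M)$. Then
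$$\sum_h(p_{h+1}-p_h)d_h=d.\tag{3}$$

For each $h$ with $d_h\le1$, define a plan $P_h$ as follows.

- Draw a $(1-\kappa)p_h$-reliable outer word $\sigma\in[\beta_h]^r$. For $h=0$, use the constant word.
- Independently, place in each block a copy of the plan that the claim provides for $(k-1,d_h)$. It has $D_h=\lceil R^{k-1}d_h^M\rceil$ labels.
- Add $(\sigma_i-1)D_h$ to every label in block $i$.

By (2), $P_h$ has $\beta_hD_h\ge R^kd^M$ labels. Keep the first $\lceil R^kd^M\rceil$.

Let $S$ have density at least $d$. For $x\in[0,1)$, let $\rho(x)$ be the $(\lfloor xr\rfloor+1)$-th largest density of $S$ in a block. Then $\int_0^1\rho\ge d$. By (3), there are $h$ and $x\in[p_h,p_{h+1})$ with $\rho(x)\ge d_h$. For this $h$ we have $d_h\le1$, and the set $E$ of blocks with density at least $d_h$ satisfies $|E|>p_hr$.

Let $E'\subseteq E$ consist of the blocks in which $S$ follows the inner plan, before the labels are shifted. This set is independent of $\sigma$. By Markov's inequality, with probability at least $3/4$,
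$$|E'|\ge(1-\kappa)|E|>(1-\kappa)p_hr.$$
Given such an $E'$, it follows $\sigma$ with probability at least $1/2$. For $h=0$ this uses only that $E'$ is nonempty. If $E'$ follows $\sigma$, then $S$ follows $P_h$. Hence $S$ follows $P_h$ with probability at least $3/8$.

Now superpose $\lceil3\ln(4/\kappa)\rceil$ independent copies of every $P_h$. The load is at most $Q^k$. The failure probability is at most $(5/8)^{3\ln(4/\kappa)}\le\kappa/4$. This proves the claim.

Apply the claim with $d=p/2$, and then Lemma 1. We get $B_p(T)\ge R^k(p/2)^M$ whenever $T\ge C(k+1)(rQ)^k$, where $C$ does not depend on $k$. Taking the largest such $k$ proves the lemma. ∎

#### 2) The exponent exists and does not depend on $p$

Let $\phi_T(p)=\ln B_p(T)/\ln T$. This function is nondecreasing in $p$ and takes values in $[0,1]$. Define
$$\theta=\limsup_{T\to\infty}\int_0^1\phi_T(x)\,dx .$$

Use Lemma 2 with $\kappa=1/(s+1)$ and $p_h=h\kappa$. Since $(1-\kappa)p_h\ge p_{h-1}$, monotonicity gives
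$$\frac{\ln G}{\ln r}\ge\int_0^{1-2\kappa}\phi_r(x)\,dx\ge\int_0^1\phi_r(x)\,dx-2\kappa .$$
The number $Q$ does not depend on $r$. Let $r\to\infty$ along a sequence that attains $\theta$, and then let $s\to\infty$. This shows that $\liminf_T\phi_T(p)\ge\theta$ for every $p\in(0,1)$.

In the other direction,
$$\int_0^1\phi_T(x)\,dx\ge\int_0^p\phi_T(x)\,dx+(1-p)\phi_T(p).$$
Fatou's lemma gives $\theta\ge p\theta+(1-p)\limsup_T\phi_T(p)$, so this upper limit is at most $\theta$. Therefore
$$B_p(T)=T^{\theta+o(1)}\quad\text{for every }p\in(0,1).\tag{4}$$

#### 3) The inequality $\theta>1/2$

At most scales, a dense set contains many runs of consecutive blocks that are all fairly dense. Inside such a run, the schedule can move forward without repeating itself. This gives the next lemma, proved in Appendix B.

**Lemma 3.** *If $u$ is a sufficiently large even integer and $r=u^{u^2}$, then $B_{u^{-1/4}}(r)\ge u^{1/4}\sqrt r/6$.*

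Use Lemma 2 with this $r$ and with
$$s=2,\qquad \kappa=1/2,\qquad p_1=2u^{-4},\qquad p_2=2u^{-1/4}.$$
Then $Q=21$. For large $u$, (1) gives $\beta_1\ge\sqrt r/(2u^2)$, and Lemma 3 gives $\beta_2\ge u^{1/4}\sqrt r/6$. Consequently,
$$\ln\frac{G}{\sqrt r}\ge-u^{-4}\ln r-2u^{-1/4}\ln(2u^2)+(1-2u^{-1/4})\ln\frac{u^{1/4}}6 .$$
Since $\ln r=u^2\ln u$, the first two terms tend to zero. The third tends to infinity. For some fixed $u$ we thus have $G/2>\sqrt{21r}$. Lemma 2 and (4) give $\theta>1/2$.

#### 4) The inequality $\theta<1$

In this step $u$ is a large power of two, and
$$r=u^4,\qquad \varepsilon=\frac1{\log_2u},\qquad f=\frac1{8\log_2r}.$$
Thus $u^\varepsilon=2$ and $r^\varepsilon=16$.

Identify $[r^k]$ with the leaves of the $r$-ary tree of depth $k$, from left to right. Mark each node other than the root independently with probability $f$. Let $S(k,m)$ be the set of leaves whose path from the root, including the leaf, has at most $m$ marks. In particular, $S(k,-1)=\emptyset$.

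**Lemma 4.** *The following holds for all sufficiently large $u$. Fix any word of length $r^k$. Let $J$ be an interval of labels whose length is a power of two, and let $c(J)$ be the number of slots whose label lies in $J$. Then, for every integer $m\ge-1$,*
$$\Pr\bigl(S(k,m)\text{ crosses }J\bigr)\le256\cdot7^k\,r^{4m}\,\frac{c(J)}{|J|^{1+\varepsilon}}.$$

The proof is in Appendix C. Fix such a $u$, and take $T=r^k$ and $m=\lfloor2fk\rfloor$. Then $r^{4m}\le2^k$. A given leaf is missing from $S(k,m)$ with probability at most $e^{-fk/3}$. For large $k$, the set therefore has density at least $1/2$ with probability at least $1/2$.

Draw, independently of the marks, a $\tfrac12$-reliable word with $B_{1/2}(T)$ labels. Let $a$ be the largest power of two not exceeding $B_{1/2}(T)$. Averaging Lemma 4 over the word, with $J=[a]$, gives
$$\frac14\le\frac{256\cdot14^k\,T}{a^{1+\varepsilon}}.$$
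By (4), $(1+\varepsilon)\theta\le1+\log_r14$. Since $\log_r14<\log_r16=\varepsilon$, we get $\theta<1$.

Set $\alpha=1/\theta$. Steps 3 and 4 show that $1<\alpha<2$.

*Proof of part (a).* Let $n=\lceil b^{\alpha+\delta/2}\rceil$. By (4), $B_{p/2}(n)\ge b$ for large $b$. Apply Lemma 1 with $q=p/2$ and $L=1$. We have
$$K+\ln(b/\gamma)\le(1+\ln b)\bigl(K+\ln(1/\gamma)\bigr).$$
The remaining factor $b^{\delta/2}$ absorbs $1+\ln b$ and the constants, uniformly in $K$ and $\gamma$. ∎

#### 5) General schemes: proof of part (b)

If $T\le F/2$, then for fixed $\omega$ and fixed patterns at most $2^{F\ell/2}$ files can be decoded, and the claim follows. So assume that $T>F/2$.

Divide the slots into $n=\lceil T/K\rceil$ *blocks* of $K$ slots, the last possibly shorter. Then $b/2\le n\le\lceil b^{\alpha-\delta}\rceil\le b^2$. Put
$$\eta=\frac{1-p}5,\qquad b'=\Bigl\lfloor\frac b{40}\Bigr\rfloor,\qquad H=\Bigl\lceil\frac{48\ln b}{\eta}\Bigr\rceil,\qquad L=2H\lceil2\log_2b+2\rceil .$$

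*The hard distribution.* For large $b$, no $(p+3\eta)$-reliable $(n,L,b')$-plan exists. Otherwise, since $L=O(\log^2b)$, Lemma 1 would give $B_{p+4\eta}(\lceil b^{\alpha-\delta/2}\rceil)\ge b'$, contrary to (4).

By the minimax theorem, there is a random set $V\subseteq[n]$, always of density at least $p+3\eta$, that follows each deterministic $(n,L,b')$-plan with probability less than $1/2$.

Call an interval $I\subseteq[n]$ *sparse* if $|V\cap I|<\eta|I|$. Let $V^\circ$ be $V$ with all sparse intervals removed. A minimal family of sparse intervals with the same union covers each point at most twice. Hence $|V\setminus V^\circ|\le2\eta n$, and $|V^\circ|\ge(p+\eta)n\ge pn+1$. By construction,
$$I\cap V^\circ\ne\emptyset\quad\Longrightarrow\quad|V\cap I|\ge\eta|I|\qquad\text{for every interval }I.\tag{5}$$
Let $\nu$ be the law of the union of the blocks in $V^\circ$. This pattern has at least $pT$ slots.

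Consider the first $b^3$ receivers, and let $V_1,\dots,V_{b^3}$ be their underlying sets. There are at most $b^{nL}$ deterministic $(n,L,b')$-plans. The probability that some such plan is followed by all the $V_i$ is at most
$$b^{nL}2^{-b^3}\le1/b$$
for large $b$. Fix sets $V_i$ for which no such plan exists. Fix also $\omega$ and the other patterns, so that only the file is random. It suffices to show that these $b^3$ receivers all succeed on at most a fraction $1/F$ of the files.

*An interval of blocks serves few segments.* Cut the file into $\lfloor b/10\rfloor$ *segments* of $10K$ packets, followed by a remainder. Let $x$ be a file on which all $b^3$ receivers succeed. Let $s_{ij}$ be the slot in which receiver $i$ outputs the last packet of segment $j$. For $j\ge2$, let $I_{ij}\subseteq[n]$ be the interval from the block containing $s_{i,j-1}$ to the block containing $s_{ij}$. For an interval $W\subseteq[n]$, put
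$$\mathcal A_x(W)=\{j\ge2:\ I_{ij}\subseteq W\text{ for some }i\le b^3\}.$$

Fix $W$ and let $w=|W|$. We count the files with $|\mathcal A_x(W)|\ge3w$. For each of $3w$ distinct indices $j\in\mathcal A_x(W)$, record:

- the index $j$ and a receiver $i$ with $I_{ij}\subseteq W$;
- the slot $s_{i,j-1}$;
- the output length and the buffer contents of receiver $i$ just before that slot.

Since $b^3\le F^3$ and $T\le F^2$, a record takes at most $F^7\,2^{K\ell}\le2^{8K\ell}$ values. Record also the packets transmitted during $W$ and all packets of $x$ outside the chosen segments.

These data determine $x$ from left to right. When a chosen segment $j$ is reached, the earlier segments are known. The output of receiver $i$ just before slot $s_{i,j-1}$ is a prefix of them, of recorded length. We can therefore run that receiver from this slot until it has output segment $j$, which happens within $W$.

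The fraction of such files is thus at most
$$2^{(w+8\cdot3w-10\cdot3w)K\ell}=2^{-5wK\ell}\le F^{-5}.$$
There are at most $n^2\le F^4$ intervals. Apart from a fraction $1/F$ of all files, every file on which these receivers succeed therefore satisfies
$$|\mathcal A_x(W)|<3|W|\quad\text{for every nonempty interval }W.\tag{6}$$

*Extracting a plan.* Suppose that some file $x$ on which these receivers succeed satisfies (6). We construct a plan that all the $V_i$ follow, which is a contradiction.

For each $i$, the intervals $I_{i,4},I_{i,8},\dots,I_{i,4b'}$ are disjoint and in increasing order. Indeed, if $I_{ij}$ met $I_{i,j+4}$, then $s_{ij},\dots,s_{i,j+3}$ would lie in one block. The indices $j+1,j+2,j+3$ would then violate (6) for that block.

For each power of two $w$ with $1\le w<2n$, consider the *windows*
$$W=(aw,(a+2)w]\cap[n],\qquad a=0,1,2,\dots$$
For every window $W$ with $\mathcal A_x(W)\ne\emptyset$ and every $t\in W$, draw $H$ independent uniform elements of $\mathcal A_x(W)$. Put $j\in[b']$ into $A_t$ if $4j$ is drawn at $t$. Each $t$ lies in at most two windows for each $w$, so the load is at most $L$.

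Fix $i$ and $j\in[b']$, and let $I=I_{i,4j}$. Choose $w$ with $w/2<|I|\le w$. Some window $W$ for this $w$ contains $I$. Then $4j\in\mathcal A_x(W)$, and $|\mathcal A_x(W)|<6w$ by (6).

The slot $s_{i,4j}$ is ON for receiver $i$, so $I$ meets $V_i^\circ$. By (5), $|V_i\cap I|\ge\eta w/2$. The probability that no $t\in V_i\cap I$ has $j\in A_t$ is at most
$$\Bigl(1-\frac1{6w}\Bigr)^{H\eta w/2}\le e^{-H\eta/12}\le b^{-4}.$$

There are fewer than $b^4$ pairs $(i,j)$, so some outcome of the draws works for all of them. For each $i$ the intervals $I_{i,4j}$ are disjoint and increasing, so $V_i$ follows the resulting deterministic plan. This is the required contradiction.

The success probability is therefore at most $1/b+1/F\le2/b$. This completes the proof of Theorem II.1. ∎

## IV. Completion Time and Coding Window

### A. The Minimum Coding Window

**Corollary 1.** *Fix $p\in(0,1)$ and $c\ge3$. If $K\ell\ge\log_2F$ and $b^3\le N\le b^c$, then, as $b\to\infty$,*
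$$T^*=F\,(F/K)^{\alpha-1+o(1)},$$
*and a blind policy attains this estimate.*

*Proof.* For the upper bound, use part (a) with $\gamma=1/(2N)$ and a union bound. The lower bound is part (b). ∎

In this range, the window and the delay factor $D=T^*/F$ are related by
$$K=F\,D^{-1/(\alpha-1)+o(1)}.$$
A bounded delay factor thus requires a buffer that holds a constant fraction of the file. For memoryless channels, a window of order $\log N$ is enough [3], [4].

The converse also holds for stationary channels that are independent across receivers. Concatenate independent patterns drawn from $\nu$, and shift the result by a uniform phase in $\{0,\dots,T-1\}$. This process is stationary and is ON with probability at least $p$. Among $2Tb^3$ independent receivers, at least $b^3$ have phase zero with probability $1-o(1)$, and Step 5 applies to them. Memory in time alone is therefore enough to force the exponent $\alpha$.

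### B. Comparison with LR

On the channels considered here, LR can be as slow as unicast, up to a constant factor.

**Proposition 1.** *Let $z\ge1/(1-p)$ be an integer that divides $N$ and $b$. Assume, as in [1], that every packet of a receiver's current batch is innovative. For $T=FN/z$, there are patterns of density at least $p$ on which LR finishes only in slot $T$.*

*Proof.* Split the receivers into $z$ equal groups. Split time into $b$ rounds, each made of $N/z$ periods of $K$ slots. In period $i$ of round $j$, only the $i$-th member of group $j\bmod z$ is ON, together with all members of the other groups. Every pattern has density at least $1-1/z\ge p$.

By induction, all receivers want batch $j$ when round $j$ begins. In each period of that round some connected receiver still wants it, so LR sends batch $j$ throughout. The last receiver decodes it at the end of the round. ∎

For $N=b^3$, LR can thus take order $Kb^4$ slots. A blind policy meets every deadline above $Kb^{\alpha+o(1)}$ on patterns of density at least $p$.

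## V. Conclusions

In-order broadcast over worst-case oblivious ON/OFF channels has a single delay exponent $\alpha\in(1,2)$ for all connectivity fractions in $(0,1)$. Chunked RLNC attains it without feedback. With at least $b^3$ receivers and at least logarithmic buffers, no code and no knowledge of the channels can improve it.

The results are asymptotic, and the gaps that our proofs place between $\alpha$ and the endpoints $1$ and $2$ are extremely small. The main open problem is to find $\alpha$. By (4), this is a question about random words alone. It also remains open how much feedback helps when there are far fewer than $b^3$ receivers.

## Appendix A: Proof of Lemma 1

Let $\eta=p-q$. Superpose $\lceil\log_2(2/\gamma)\rceil$ independent copies of the plan. The result, $A_1,\dots,A_n$, has load at most $L'=5L\ln(1/\gamma)$. Each set of density at least $q$ fails to follow it with probability at most $\gamma/2$.

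Form $n$ blocks of $m=\lfloor T/n\rfloor\ge T/(2n)$ slots. Fewer than $n\le\eta T/2$ slots are left over. In each slot of block $t$, send a batch chosen independently and uniformly from $A_t$. Send batch 1 in the leftover slots and wherever $A_t$ is empty.

Fix a pattern of density at least $p$. Call a block *good* if it has at least $\eta m/2$ ON slots. If $g$ blocks are good, then
$$gm+n\eta m/2\ge(p-\eta/2)T\ge(p-\eta/2)nm,$$
so $g\ge qn$. With probability at least $1-\gamma/2$, there are therefore good blocks $t_1<\dots<t_b$ with $j\in A_{t_j}$. Condition on a plan with this property.

Suppose that the receiver has decoded the batches before $j$ when block $t_j$ begins. Until it decodes batch $j$, each ON slot of this block gives it an innovative packet with conditional probability at least $1/(2L')$. The corresponding binomial variable has mean
$$\mu\ge\frac{\eta m}{4L'}\ge16\bigl(K+\ln(b/\gamma)\bigr)\ge8\bigl(K+\ln(2b/\gamma)\bigr).$$
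By the Chernoff bound, batch $j$ is still undecoded at the end of the block with probability at most $e^{-\mu/8}\le\gamma/(2b)$. Summing over $j$ proves the first assertion.

A receiver that succeeds has heard the labels $1,\dots,b$ in order. This proves the second assertion. ∎

## Appendix B: Proof of Lemma 3

Let $n=u^2$ and $p=u^{-1/4}$. Identify $[r]$ with the leaves of the $u$-ary tree of depth $n$.

*The word.* Choose $h$ uniformly among the $n/2$ integers in $[n/4,3n/4)$, and put
$$c_1=\Bigl\lfloor\sqrt{pu^h/8}\Bigr\rfloor,\qquad c_2=\Bigl\lfloor\sqrt{pu^{n-h-1}/4}\Bigr\rfloor .$$
Both numbers are at least $u^{n/8-1}$ for large $u$. Give each node $v$ of depth $h$ an independent uniform letter $a(v)\in[c_1]$. Give each leaf $t$ an independent uniform letter $a'(t)\in[c_2]$.

A leaf $t$ below the $i$-th child of $v$ gets the label $(a(v),i,a'(t))$, and labels are ordered lexicographically. Uniformly in $h$, their number is
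$$c_1uc_2=(1-o(1))\,u^{1/4}\sqrt{r/32}.$$
Since $\sqrt{32}<6$, we may keep the first $\lceil u^{1/4}\sqrt r/6\rceil$ of them.

*Most depths are homogeneous.* Let $S$ have density at least $p$. Call a node *live* if $S$ has density at least $p/2$ below it and below each of its ancestors. Let $\lambda_h$ be the fraction of nodes of depth $h$ that are live. This sequence is nonincreasing.

The leaves that are not live are covered by disjoint subtrees in which $S$ has density less than $p/2$. Hence $p\le\lambda_n+p/2$, and $\lambda_h\ge p/2$ for all $h$.

Call a node *full* if all its children are live. At depth $h$, the fraction of full nodes is at least $\lambda_h-u(\lambda_h-\lambda_{h+1})$. The differences $\lambda_h-\lambda_{h+1}$ sum to at most one, so at most $4u/p$ of them exceed $p/(4u)$. With probability at least $1-8u^{-3/4}$, the chosen depth therefore has at least $pu^h/4\ge2c_1^2$ full nodes.

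*Following the word.* Fix such a depth. Each live node of depth $h+1$ has at least $2c_2^2$ leaves in $S$. By (1) and a union bound, the following both hold except with probability $(r+1)\exp(-u^{n/8-1}/4)=o(1)$:

- the full nodes follow the word $a$;
- below every live node of depth $h+1$, the set $S$ follows the word $a'$.

Take full nodes $v_1,\dots,v_{c_1}$ from left to right with $a(v_j)=j$. Passing through their children in order, $S$ meets all labels in lexicographic order. The word is thus $p$-reliable for large $u$. ∎

## Appendix C: Proof of Lemma 4

Let $U=r^2$, so that $U^\varepsilon=256$ and $U^{1+\varepsilon}\le r^4$. Since $1/f=32\log_2u$, we may take $u$ so large that
$$r+\frac{512\,U}{\sqrt u}\le\frac{f^{1024}U}{8},\qquad \frac{2^{16}}{f^{2048}\sqrt u}\le\frac1{512}.\tag{7}$$

The case $m=-1$ is trivial, so let $m\ge0$. Crossing $J$ requires $c(J)\ge|J|$. If $|J|\le U$ and this condition holds, the claimed bound is at least one. If $|J|>U$ and $k=0$, crossing is impossible. We treat the remaining cases by induction on $k$.

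*Three counts.* Divide $J$ into $u$ equal intervals, called *large cells*. Refine them into $U$ equal intervals in total, called *small cells*.

For a child $i$ of the root, let $S_i^{m'}$ be the set of leaves below $i$ whose path has at most $m'$ marks strictly below $i$. The part of $S(k,m)$ below $i$ is $S_i^{m-1}$ if $i$ is marked, and $S_i^m$ otherwise. Define:

- $n_0$, the number of pairs ($i$, small cell) such that $S_i^{m-1}$ crosses the cell;
- $n_1$, the number of pairs ($i$, large cell) such that $S_i^{m}$ crosses the cell;
- $n_2=\sum_i|E_i|$, where $E_i$ is the set of small cells that $S_i^m$ crosses.

Put $x=256\cdot7^{k-1}r^{4m}c(J)/|J|^{1+\varepsilon}$. Summing the induction hypothesis over children and cells gives
$$\mathbb En_0\le \frac{U^{1+\varepsilon}}{r^4}\,x\le x,\qquad \mathbb En_1\le2ux,\qquad \mathbb En_2\le256\,Ux .$$
By Markov's inequality, the event
$$\mathcal G=\{n_0=0,\ n_1<u/2,\ n_2\le256\,U\}$$
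fails with probability at most $x+4x+x=6x$. Also, $\Pr(n_2\ge U/2)\le512x$.

Suppose that $S(k,m)$ crosses $J$ using slots $(t_j)$. Call a small cell *split* if its slots lie below more than one child. At most $r-1$ cells are split, and every other small cell belongs to some $E_i$. A crossing therefore requires $n_2\ge U-r\ge U/2$.

Condition on all marks strictly below the children. This fixes $n_0,n_1,n_2$ and the sets $E_i$. The marks of the $r$ children remain independent. We show that on $\mathcal G$ the conditional probability of a crossing is at most $1/512$. The total probability is then at most $6x+512x/512=7x$, as required.

*Many cells are blocked.* Call child $i$ *heavy* if $|E_i|>U/\sqrt u$, and *light* otherwise. There are at most $256\sqrt u$ heavy children.

Call a small cell *exposed* if it lies in at most $1024$ of the sets $E_i$ and no $S_i^m$ crosses its large cell. On $\mathcal G$, the first condition excludes at most $U/4$ cells, and the second excludes at most $U/2$. At least $U/4$ cells are therefore exposed.

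An exposed cell is *blocked* if every light child $i$ whose set $E_i$ contains it is marked. Let $Z$ be the number of blocked cells. Then
$$\mathbb EZ\ge f^{1024}U/4.$$
Two exposed cells are blocked independently unless both lie in $E_i$ for some light child $i$. Each exposed cell is related in this way to at most $1024\,U/\sqrt u$ cells. Hence $\operatorname{Var}Z\le1024\,U^2/\sqrt u$. Chebyshev's inequality and (7) give
$$\Pr\bigl(Z\le f^{1024}U/8\bigr)\le\frac{2^{16}}{f^{2048}\sqrt u}\le\frac1{512}.\tag{8}$$

*A crossing allows few blocked cells.* Suppose again that $(t_j)$ is a crossing, and consider a blocked cell that is not split. It is crossed below a single child $i$. Since $n_0=0$, that child is unmarked. Since the cell is blocked and lies in $E_i$, that child is heavy.

The labels $j$ for which $t_j$ lies below $i$ form an interval $J_i$. Any large cell contained in $J_i$ is crossed by $S_i^m$, so it contains no exposed cell. At most two other large cells meet $J_i$. Each heavy child therefore accounts for at most $2U/u$ blocked cells. By (7),
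$$Z\le r+256\sqrt u\cdot\frac{2U}u\le\frac{f^{1024}U}8 .$$
By (8), this has conditional probability at most $1/512$. ∎

## References

[1] E. Skevakis, I. Lambadaris and H. Halabian, "Delay optimal scheduling for chunked random linear network coding broadcast," arXiv:1706.02328, 2017.

[2] E. Skevakis and I. Lambadaris, "Decoding and file transfer delay balancing in network coding broadcast," arXiv:1603.07650, 2016.

[3] B. T. Swapna, A. Eryilmaz and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," arXiv:1101.3724, 2011.

[4] Y. Yang and N. B. Shroff, "Throughput of rateless codes over broadcast erasure channels," arXiv:1207.7298, 2012.

[5] P. Maymounkov, N. J. A. Harvey and D. S. Lun, "Methods for efficient network coding," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2006.

[6] M. Gupta and R. Y. Zhang, "A noise resilient transformation for streaming algorithms," arXiv:2307.07087, 2023.

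[7] M. Gupta, V. Guruswami and M. Singhal, "Tight bounds for stream decodable error-correcting codes," arXiv:2407.06446, 2024.

[8] A. Drucker, "High-confidence predictions under adversarial uncertainty," in *Proc. Innovations in Theoretical Computer Science*, 2012.

[9] U. Feige, T. Koren and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2014.

[10] L. Chayes, "On the absence of directed fractal percolation," *Journal of Physics A*, vol. 28, 1995.
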